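# Copula Models in Which Pseudo-Likelihood Is Semiparametrically Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *semiparametric copula model* combines a parametric copula with unknown margins. Its parameter is usually estimated by pseudo-likelihood, and projecting the score is meant to improve on this estimator. We ask when no improvement is possible. Apart from adaptive models, where the unknown margins cost nothing, the examples we know of are Gaussian. We study copula densities that are smooth and strictly positive on the closed unit cube. In this class, a connected nonadaptive family with efficient pseudo-likelihood is generated from any one member by reweighting the coordinates separately. Conversely, through a generic copula of the class there pass countably infinitely many local one-parameter nonadaptive families in which pseudo-likelihood is efficient at every parameter value. We construct all of them, and none is Gaussian. We also prove inefficiency at every interior parameter value other than independence in five standard bivariate families, including the Clayton family with positive dependence.

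**Key Words:** Copula model, pseudo-likelihood, semiparametric efficiency, score operator

## 1. Introduction

A semiparametric copula model describes a vector $X\in\mathbb R^d$, $d\ge2$, by a copula density $c_\theta$, $\theta\in\mathbb R^p$, and unknown margins $\eta=(F_1,\dots,F_d)$. Given $n$ i.i.d. observations, the pseudo-likelihood estimator is

$$\hat\theta=\arg\max_\theta\frac1n\sum_{i=1}^n m(X_i,\theta,\hat\eta),\qquad m(x,\theta,\eta)=\log c_\theta(F_1(x_1),\dots,F_d(x_d)),$$

where $\hat\eta$ consists of the rescaled empirical distribution functions.

Imaizumi (n.d.) treats $m$ as a general semiparametric criterion. He corrects its derivative $m_1$ in $\theta$ by its Gateaux derivatives $m_2[f]$ in $\eta$, and reports a smaller variance in a Clayton model. This suggests a question: for which copula families can no correction reduce the asymptotic variance, and how are $m_1$ and $m_2$ related in those families?

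Pseudo-likelihood is efficient whenever the model is adaptive. It is also efficient in the bivariate Gaussian model, which is not adaptive away from independence (Klaassen and Wellner (1997), Genest and Werker (2002)). Genest and Werker give conditions for efficiency and argue that they are rarely met. Segers, van den Akker and Werker (2014) settle the question for structured Gaussian models. We know of no earlier nonadaptive example outside the Gaussian class.

For smooth, strictly positive densities on the closed cube, we obtain two results.

1. In a nonadaptive efficient family, $m_1-m_2[f]$ is additive for some $f$. Consequently the members of a connected family differ only by a separate reweighting of each coordinate (Theorem 1).
2. Each simple positive eigenvalue of an explicit compact operator generates exactly one local one-parameter family of this kind (Theorem 2). At a generic copula there are infinitely many positive eigenvalues, and all are simple (Theorem 3).

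Efficiency thus restricts the direction in which a family moves, but hardly restricts the copula through which it passes.

Section 2 collects known theory. Section 3 states the results, Section 4 applies them to standard families, and Section 5 concludes. All proofs are in the appendix.

## 2. Preliminary

### 2.1 Copula model

Let $\mathcal C$ be the set of strictly positive $C^\infty$ copula densities on $[0,1]^d$, with the $C^\infty$ topology. It is open in a closed affine subspace of a Fréchet space, so it is a Baire space.

**Assumption 1.** *The set $\Theta\subset\mathbb R^p$ is open and connected, $c_\theta\in\mathcal C$, the map $(\theta,u)\mapsto c_\theta(u)$ is $C^\infty$, and the Fisher information $\mathcal I$ is nonsingular.*

We call such a family *smooth*. Fix $\theta$, and write $c=c_\theta$, $U\sim c$, $\ell=\log c$ and $\ell_j=\partial\ell/\partial u_j$. Perturbing $F_j$ in the direction $f_j\circ F_j$ gives

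$$m_1=\partial_\theta\ell,\qquad m_2[f]=\sum_{j=1}^d\ell_j(u)f_j(u_j).$$

Let $\mathcal H=L^2_0(0,1)^d$, where the subscript denotes mean zero. To $a\in\mathcal H$ we always associate $f_j(u)=\int_0^ua_j$, so that $f_j(0)=f_j(1)=0$. Define $J,B:\mathcal H\to L_0^2(c)$ by

$$Ja=\sum_ja_j(u_j),\qquad Ba=Ja+m_2[f]=c^{-1}\sum_j\partial_j(f_jc).$$

The operator $B$ is the score operator of the full likelihood for the margins. Since $(J^*y)_j=E[y\mid U_j]$, integrating the last expression gives

$$J^*B=I. \tag{1}$$

The components of $m_1$ lie in $\mathcal S=\ker J^*$, because the margins of $c_\theta$ do not depend on $\theta$. For $s\in\mathcal S$, integration by parts gives

$$(B^*s)_j'(u)=-E[s\,\ell_j\mid U_j=u]. \tag{2}$$

### 2.2 Asymptotic properties of the estimator

Under regularity conditions, which hold for smooth families and for the Clayton family, a consistent root of the pseudo-likelihood equation is asymptotically linear with influence function

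$$\psi=\mathcal I^{-1}(m_1-JB^*m_1). \tag{3}$$

See Genest, Ghoudi and Rivest (1995) and Tsukahara (2005). Their correction terms are centered functions $W_j$ with $W_j'(u)=-E[\partial_jm_1\mid U_j=u]$. Differentiating $E[m_1\mid U_j=u]=0$ and using (2) gives $W=-B^*m_1$. Operators act componentwise on vectors.

### 2.3 Semiparametric efficiency

Let $V$ be the span of the components of $m_1$. The tangent space is $V+\operatorname{ran}B$ (Bickel *et al.* (1993), Section 4.7; Segers *et al.* (2014), Section 2). By (1), $\operatorname{ran}B$ is closed and meets $\mathcal S$ only in zero. Let $\Pi$ be the projection onto $\operatorname{ran}B$. The efficient information $\mathcal I_*$ is the covariance of $(I-\Pi)m_1$, and is therefore nonsingular.

We call the family *efficient* at $\theta$ if $\operatorname{Var}\psi=\mathcal I_*^{-1}$. We call it *adaptive* at $\theta$ if $\mathcal I_*=\mathcal I$, and *nonadaptive* if $\mathcal I-\mathcal I_*$ is positive definite. The last two conditions mean that $B^*$ is zero on $V$, respectively injective on $V$.

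By (1) and (3), $\psi\perp\operatorname{ran}B$ and $E[\psi m_1^T]=I$. The projection of $\psi$ on the tangent space is thus the efficient influence function. Hence

$$\text{the family is efficient at }\theta\iff s-JB^*s\in V+\operatorname{ran}B\ \text{ for all }s\in V. \tag{4}$$

## 3. Efficient families

### 3.1 Representation by reweighting

Define

$$\Gamma=J^*J,\qquad A=B\Gamma-J,\qquad M=B^*A=B^*B\,\Gamma-I .$$

These operators depend only on $c$, not on the family containing it.

**Proposition 1.** *A smooth family is efficient at $\theta$ if and only if $V$ has a basis each of whose elements $s$ satisfies one of the following:*

*(a) $B^*s=0$;*

*(b) $s=Aw$, where $Mw=\mu w$ and $\mu>0$.*

*If $p=1$ and (b) holds, then $\mathcal I/\mathcal I_*=1+\mu$.*

In case (a), the score is orthogonal to every $m_2[f]$, so projection leaves it unchanged. In case (b), $s-m_2[f]$ is additive for $f'=\Gamma w$, so its sum over the ranks does not depend on the data.

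The operator $A$ has a sampling interpretation. Fix $c\in\mathcal C$. For $\omega=(\omega_1,\dots,\omega_d)$, put

$$q_\omega(x)\propto c(x)\prod_je^{-\omega_j(x_j)},\qquad x\in[0,1]^d,$$

and let $c[\omega]$ be the copula density of $q_\omega$. We call $c[\omega]$ a *reweighting* of $c$. It is the copula observed when each coordinate must independently pass a selection step. Lemma 1 in the appendix shows that scores of curves of reweightings have the form $Aw$.

**Theorem 1.** *Suppose a smooth family is efficient and nonadaptive at every $\theta$. Then each member is a reweighting of every other member. In particular, for $d=2$, the maximal odds ratio*

$$\max_{u,u',v,v'}\frac{c_\theta(u,v)\,c_\theta(u',v')}{c_\theta(u,v')\,c_\theta(u',v)}$$

*is a constant greater than one.*

By continuity, a smooth bivariate one-parameter family cannot be efficient and nonadaptive on an interval that ends at independence.

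### 3.2 Construction

Let $\mathcal E^k$ be the space of $w\in C^k([0,1])^d$ with $w_j(0)=0$ for all $j$. We identify component functions that differ by a constant, and still write $Jw=\sum_jw_j(x_j)$. Starting from $c\in\mathcal C$, the construction has three steps.

**(i) Form the operator.** Let $E_\omega$ denote expectation under $q_\omega$, and let $q_{\omega,j}$ be its marginal densities. For $\omega,w\in\mathcal E^0$, set

$$
\begin{aligned}
a_j&=E_\omega[Jw\mid X_j]-E_\omega Jw, & h_j(x)&=\frac1{q_{\omega,j}(x)}\int_0^xa_j\,q_{\omega,j},\\
\lambda_j&=\partial_j\log c-E_\omega[\partial_j\log c\mid X_j], & \sigma&=\sum_j(a_j+h_j\lambda_j)-Jw+E_\omega Jw,
\end{aligned}
$$

and

$$(M_\omega w)_j(x)=-\int_0^xE_\omega[\sigma\lambda_j\mid X_j=t]\,dt. \tag{5}$$

This is the operator $M$ of $c[\omega]$, written in the original coordinates.

**(ii) Follow an eigenvector.** Choose a simple positive eigenvalue of $M_0$. Continue it and its eigenvector to a pair $(\mu(\omega),w(\omega))$ for $\omega$ near zero.

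**(iii) Integrate.** Solve

$$\frac{d\omega_\theta}{d\theta}=w(\omega_\theta),\qquad \omega_0=0, \tag{6}$$

and put $c_\theta=c[\omega_\theta]$.

### 3.3 Theory underlying the construction

**Theorem 2.** *Let $c\in\mathcal C$, and let $\mu>0$ be a simple eigenvalue of $M$. For some $\varepsilon>0$, (6) defines a smooth family $(c_\theta)_{|\theta|<\varepsilon}$ with $c_0=c$ that is efficient and nonadaptive at every $\theta$. At $\theta=0$ it has $\mathcal I/\mathcal I_*=1+\mu$.*

*Any smooth one-parameter family through $c$ that is efficient near $c$, and has this information ratio at $c$, agrees locally with $(c_\theta)$ after a smooth change of parameter.*

The next theorem shows that the hypothesis is typically satisfied.

**Theorem 3.** *For $c\in\mathcal C$ with $c\not\equiv1$, the operator $M$ has infinitely many positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, tending to zero. The eigenvalue $\mu_1$ is simple on an open dense subset of $\mathcal C$. All the $\mu_k$ are simple on a dense $G_\delta$ subset $\mathcal G$.*

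Proposition 1 and Theorems 2 and 3 together give the classification.

**Corollary 1.** *Let $c\in\mathcal G$. Consider the smooth one-parameter families through $c$ that are efficient and nonadaptive near $c$. Identify two of them if they agree locally up to reparametrization. Then there is exactly one such family for each eigenvalue $\mu_k$, and there are no others.*

These families contain no Gaussian copula, since their log-densities are bounded and nonconstant.

### 3.4 Relation with existing results

Condition (4) is the tangent-space criterion used by Genest and Werker (2002). Proposition 1 puts it in spectral form, by analogy with Kruskal's (1968) invariant-subspace condition for efficiency of least squares. Hoff, Niu and Wellner (2014) and Segers *et al.* (2014) study Gaussian models, where the calculation reduces to finite matrices. Chen, Fan and Tsyrennikov (2006) attain the bound in general families with a different, sieve-based estimator.

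Those works take the family as given. Theorems 1–3 instead solve the efficiency condition as a differential equation for the family. The invariance of odds ratios under reweighting is classical (Holland and Wang (1987)). Proving generic simplicity by splitting eigenvalues with a potential goes back at least to Albert (1975). Our problem has no free potential, so we produce one from oscillating perturbations of the density.

## 4. Examples

In this section $d=2$, and $C$ denotes the copula distribution function.

### 4.1 Gaussian model

The Gaussian family lies outside $\mathcal C$, but it illustrates the mechanism. Let $x_j=\Phi^{-1}(u_j)$, let the correlation be $\rho\neq0$, and take $w_j=x_j^2-1$. Direct calculation gives

$$\Gamma w=(1+\rho^2)w,\qquad Aw=-2\rho(1-\rho^2)m_1,\qquad Mw=\rho^2w .$$

This recovers the known ratio $\mathcal I/\mathcal I_*=1+\rho^2$. Reweighting by $e^{-t(x_1^2+x_2^2)}$ changes only the diagonal of the precision matrix, so it stays within the family. The odds ratios are unbounded, which is how this family escapes the obstruction in Theorem 1.

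### 4.2 Other standard models

Write $\bar u=1-u$ and $\bar v=1-v$. Consider the following families.

| Family | Definition | Range |
|---|---|---|
| Farlie–Gumbel–Morgenstern (FGM) | $C=uv(1+\theta\bar u\bar v)$ | $-1<\theta<1$ |
| Ali–Mikhail–Haq (AMH) | $C=uv/(1-\theta\bar u\bar v)$ | $-1<\theta<1$ |
| Frank | $e^{-\theta C}-1=(e^{-\theta u}-1)(e^{-\theta v}-1)/(e^{-\theta}-1)$ | $\theta\ne0$ |
| Plackett | $C(1-u-v+C)=\theta(u-C)(v-C)$ | $\theta>0$ |
| Clayton | $C=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ | $\theta>0$ |

**Proposition 2.** *In these five families and ranges, pseudo-likelihood is inefficient at every parameter value other than independence.*

A strict asymptotic gain is therefore available in Imaizumi's Clayton experiment. The next result shows that such inefficiency belongs to the family, and need not belong to its members.

**Proposition 3.** *The eigenvalue $\mu_1$ is simple at every FGM, AMH, Frank or Plackett copula whose parameter is sufficiently close to, but different from, its independence value. Each such copula therefore lies in an efficient nonadaptive family.*

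## 5. Conclusion

Among smooth, strictly positive copula densities, nonadaptive efficiency forces the parameter to act by reweighting the coordinates. Through a generic such copula, the one-parameter families with this property are exactly the solutions of (6).

The constructed families are local and are not given in closed form. We have not settled existence at multiple eigenvalues or with several parameters, nor the classification for unbounded densities.

## Appendix

### A.1 Proof of Proposition 1

By (1), $J^*A=0$. Hence $K=AB^*$ maps $\mathcal S$ into itself. For $s,s'\in\mathcal S$,

$$\langle s',Ks\rangle=\langle B^*s',\Gamma B^*s\rangle=\langle JB^*s',JB^*s\rangle. \tag{7}$$

So $K$ is self-adjoint and nonnegative on $\mathcal S$. Since $c>0$, the operator $J$ is injective. Thus $Ks=0$ if and only if $B^*s=0$.

Next,

$$s-JB^*s=s+Ks-B\Gamma B^*s .$$

Because $\mathcal S\cap\operatorname{ran}B=\{0\}$, condition (4) is equivalent to $KV\subset V$. This holds exactly when $V$ has a basis of eigenvectors of $K$.

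The eigenvalue zero gives (a). If $Ks=\mu s$ with $\mu>0$, then $w=B^*s/\mu$ satisfies $Aw=s$ and $Mw=\mu w$. Conversely, $Mw=\mu w$ implies $KAw=\mu Aw$. For $p=1$, (3) and (7) give $\operatorname{Var}\psi=(1+\mu)/\mathcal I$. ∎

This proof uses only that $c>0$ almost everywhere, that $B$ is bounded and satisfies (1), and that $V\subset\mathcal S$. We use it in this generality for the Clayton family.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $t\mapsto c_t\in\mathcal C$ be a jointly smooth curve with $c_0=c$. Let $s_t=\partial_t\log c_t$, and let $A_t$ be the operator $A$ at $c_t$.*

*(a) Suppose $c_t=c[\omega_t]$ with $\omega$ jointly smooth, and let $F_{t,j}$ be the marginal distribution functions of $q_{\omega_t}$. Then $s_t=A_tw_t$, where*

$$w_{t,j}\circ F_{t,j}=\dot\omega_{t,j}\quad\text{up to a constant.} \tag{8}$$

*(b) Conversely, if $s_t=A_tw_t$ with $w$ jointly smooth, then $c_t=c[\omega_t]$ for a jointly smooth $\omega$ satisfying (8) and $\omega_0=0$.*

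*Proof.* (a) Differentiate in $t$ the logarithm of

$$q_{\omega_t}(x)=c_t(F_t(x))\prod_jF_{t,j}'(x_j). \tag{9}$$

In the coordinates $u=F_t(x)$, this gives $-Jw_t=s_t+Ba$, where $a$ collects the marginal scores. Applying $J^*$ gives $a=-\Gamma w_t$. Hence $s_t=A_tw_t$.

(b) Put $f_{t,j}(u)=\int_0^u(\Gamma w_t)_j$, with $\Gamma$ taken at $c_t$, and solve

$$\dot F_{t,j}=-f_{t,j}(F_{t,j}),\qquad F_{0,j}(x)=x .$$

The vector fields are smooth and vanish at $0$ and $1$. Each $F_{t,j}$ is therefore an increasing diffeomorphism of $[0,1]$, defined for all $t$ in the parameter interval.

Let $q_t$ be the right side of (9). It is a density with copula density $c_t$, and $q_0=c$. Moreover,

$$\partial_t\log q_t=(s_t-B\Gamma w_t)\circ F_t=-(Jw_t)\circ F_t .$$

Thus $q_t=q_{\omega_t}$ with $\omega_{t,j}=\int_0^tw_{r,j}\circ F_{r,j}\,dr$. ∎

Under the hypotheses of Theorem 1, $K$ maps $V$ bijectively onto itself. Hence $Km_1=Lm_1$ for an invertible $p\times p$ matrix $L=E[(Km_1)m_1^T]\,\mathcal I^{-1}$, and

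$$m_1=A(L^{-1}B^*m_1).$$

By (2) and (7), $L^{-1}B^*m_1$ is smooth in $(\theta,u)$. Apply Lemma 1(b) along a smooth path joining any two points of $\Theta$.

For $d=2$, the factors in (9) that depend on a single coordinate cancel from every odds ratio. The maps $F_{t,j}$ are bijections, so the maximal odds ratio is constant. If it equaled one, then $c_\theta\equiv1$. In that case $B=J$ and the family would be adaptive. ∎

### A.3 The spectrum of $M$

Let $c\in\mathcal C$ and $Q=B^*B$. Since $\int(Ja)^2du=\|a\|^2$, the operator $\Gamma$ is bounded below by $\min c$. Thus $M$ is similar to the self-adjoint operator

$$T(c)=\Gamma^{1/2}M\Gamma^{-1/2}=\Gamma^{1/2}(Q-\Gamma^{-1})\Gamma^{1/2}$$

on the fixed space $\mathcal H$. By (1), $\langle Ja,m_2[f]\rangle=\|a\|^2-\|Ja\|^2$. Therefore

$$\langle a,\Gamma a\rangle=\int(Ja)^2c,\qquad
\langle a,Qa\rangle=2\|a\|^2-\langle a,\Gamma a\rangle+\int\frac{(\sum_jf_j\partial_jc)^2}{c}. \tag{10}$$

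So $T(c)$ is continuous in operator norm for the $C^1$ norm of $c$, and is real analytic along line segments in $\mathcal C$.

The projection of $Ba$ on $\operatorname{ran}J$ is $J\Gamma^{-1}a$. Hence

$$\langle a,(Q-\Gamma^{-1})a\rangle=\operatorname{dist}(m_2[f],\operatorname{ran}J)^2. \tag{11}$$

The map $a\mapsto f$ is compact into $C([0,1])^d$, so $T(c)$ is compact and nonnegative.

### A.4 Proof of Theorem 2

*The operator in (5).* Suppose first that $\omega$ is smooth, and let $F$ collect the marginal distribution functions of $q_\omega$. By (9),

$$q_{\omega,j}\cdot(\partial_j\log c[\omega])\circ F=\partial_j\log(q_\omega/q_{\omega,j})=\lambda_j .$$

In the coordinates $u=F(x)$, the function $a$ of step (i) is $\Gamma w$, and $\sum_jh_j\lambda_j$ is the corresponding $m_2[f]$. Thus $\sigma=Aw$, and (2) shows that $M_\omega$ represents $M$ at $c[\omega]$.

Formula (5) contains no derivative of $\omega$ or $w$. It is built from exponentials, products, reciprocals of positive functions and integrations, and it ends with an indefinite integral. Therefore, for every $k\ge0$,

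$$\omega\mapsto M_\omega\ \text{ is }C^\infty\text{ from }\mathcal E^k\text{ to the bounded operators }\mathcal E^k\to\mathcal E^{k+1}. \tag{12}$$

In particular, $M_\omega$ is compact on $\mathcal E^0$.

*Existence.* By (2), the eigenvector of $M$ for $\mu$ is continuous. Since $M$ is similar to a self-adjoint operator, $\mu$ is an algebraically simple eigenvalue of $M_0$ on $\mathcal E^0$.

The Riesz projection (Kato (1976), Sections III.6 and VII.1) gives smooth maps $\mu(\omega)>0$ and $w(\omega)\ne0$ near zero, with $M_\omega w(\omega)=\mu(\omega)w(\omega)$. This eigenvalue is simple, and is the only spectral point in a fixed neighborhood of $\mu$. Picard's theorem gives a unique local solution of (6), which is $C^\infty$ as a curve in $\mathcal E^0$.

Suppose that $\theta\mapsto\omega_\theta$ is $C^\infty$ into $\mathcal E^k$. Then

$$\dot\omega_\theta=\mu(\omega_\theta)^{-1}M_{\omega_\theta}\dot\omega_\theta$$

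is $C^\infty$ into $\mathcal E^{k+1}$ by (12). Since $\omega_0=0$, so is $\omega_\theta$. By induction, $\omega$ is jointly smooth on the same parameter interval. Hence so is $c[\omega_\theta]$.

By Lemma 1(a), the score is $Aw$ for an eigenvector $w$ with eigenvalue $\mu(\omega_\theta)>0$. Since $B^*Aw=\mu(\omega_\theta)w\neq0$, the score is nonzero and the family is nonadaptive. Proposition 1 gives efficiency and the information ratio.

*Uniqueness.* Let $(\tilde c_t)$ be another family as in the statement, with $\tilde c_0=c$ and score $s_t$. By A.1, $Ks_t=\mu_ts_t$, where

$$\mu_t=\|JB^*s_t\|^2/\|s_t\|^2 .$$

This function is smooth, and equals $\mu$ at $t=0$. Apply Lemma 1(b) with $w_t=B^*s_t/\mu_t$. It gives $\tilde c_t=c[\tilde\omega_t]$, where $d\tilde\omega_t/dt$ is an eigenvector of $M_{\tilde\omega_t}$ for $\mu_t$.

For small $t$ we must have $\mu_t=\mu(\tilde\omega_t)$. Hence $d\tilde\omega_t/dt=\gamma(t)w(\tilde\omega_t)$ for a smooth nonvanishing $\gamma$. The substitution $\theta=\int_0^t\gamma$ turns this equation into (6). ∎

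### A.5 Proof of Theorem 3

*Infinite rank.* If $c\not\equiv1$, then $\ell$ is not additive. So $\partial_i\partial_j\ell\neq0$ on an open box, for some $i\ne j$. Let $f_j$ be smooth and supported in the $j$th side of this box, and let the other components of $f$ vanish.

If $m_2[f]=\ell_jf_j$ is additive, then $f_j\,\partial_i\partial_j\ell$ does not depend on $u_j$. It vanishes at $u_j=0$, hence everywhere, and so $f_j=0$. Thus (11) is positive definite on an infinite-dimensional subspace. The first assertion follows from A.3.

*Reduction.* By continuity of $T$, each set

$$\mathcal O_k=\{c\not\equiv1:\mu_k(c)>\mu_{k+1}(c)\}$$

is open. It suffices to show that each is dense, and to take $\mathcal G=\bigcap_k\mathcal O_k$.

Suppose instead that $\mu_k=\mu_{k+1}$ on a nonempty open set $\mathcal U\subset\mathcal C\setminus\{1\}$. Choose $c\in\mathcal U$ at which the multiplicity $r\ge2$ of $\mu_k$ is smallest. Put $\mu=\mu_k(c)$, and let $4\delta$ be its distance from the rest of the spectrum.

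*The multiplicity persists on a $C^1$ ball.* A self-adjoint operator $T'$ with $\|T'-T(c)\|\le\delta$ has exactly $r$ eigenvalues $\nu_1,\dots,\nu_r$ within $2\delta$ of $\mu$. Put

$$\Delta(T')=r\sum_i\nu_i^2-\Big(\sum_i\nu_i\Big)^2 .$$

This vanishes exactly when the $\nu_i$ coincide. It is analytic in $T'$, because the sums are traces of $T'^2$ and $T'$ on the range of the Riesz projection.

Let $\mathcal B\subset\mathcal C$ be a ball around $c$ for the $C^1$ norm, on which $\|T(\cdot)-T(c)\|<\delta$. By minimality of $r$, we have $\Delta\circ T=0$ on $\mathcal U\cap\mathcal B$. Every segment from $c$ to a point of $\mathcal B$ has an initial piece in $\mathcal U$. By analyticity along segments,

$$\Delta\circ T=0\quad\text{on all of }\mathcal B. \tag{13}$$

*Oscillation produces a potential.* Fix $\chi\in C_c^\infty(0,1)$, put $\zeta(v)=\cos2\pi v$, and define

$$c_n(u)=c(u)+\frac{\epsilon}{n^2}\,\frac{d}{du_1}\big\{\chi(u_1)\sin nu_1\big\}\,\zeta(u_2).$$

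Both factors of the added term integrate to zero, so the margins remain uniform. Uniformly on the cube, $c_n\to c$ and $\partial_jc_n\to\partial_jc$ for $j\neq1$, while

$$\partial_1c_n=\partial_1c-\epsilon\,\chi(u_1)\zeta(u_2)\sin nu_1+O(1/n).$$

Thus $c_n\in\mathcal B$ for small $\epsilon$ and large $n$. By the Riemann–Lebesgue lemma,

$$\int\frac{(\sum_jf_j\partial_jc_n)^2}{c_n}\longrightarrow\int\frac{(\sum_jf_j\partial_jc)^2}{c}+\epsilon^2\int_0^1f_1^2\chi^2g,$$

where $g(u_1)=\frac12\int\zeta(u_2)^2c(u)^{-1}du_2\cdots du_d>0$.

This convergence is uniform over $\|a\|\le1$. Indeed, the corresponding $f$ form a precompact subset of $C([0,1])^d$, on which the quadratic forms are uniformly Lipschitz. By (10), $T(c_n)\to T(c)+\epsilon^2N$ in operator norm, where

$$\langle z,Nz\rangle=\int_0^1f_1^2\chi^2g,\qquad a=\Gamma^{1/2}z .$$

By (13), $\Delta(T(c)+\epsilon^2N)=0$ for all small $\epsilon$.

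*Contradiction.* The $r$ perturbed eigenvalues are $\mu+\epsilon^2\beta_i+o(\epsilon^2)$, where the $\beta_i$ are the eigenvalues of the compression of $N$ to the $\mu$-eigenspace (Kato (1976), Sections II.2 and VII.1). This compression must therefore be a multiple of the identity.

Take orthonormal $z,\tilde z$ in the eigenspace, with associated functions $f,\tilde f$. For every $\chi$,

$$\int f_1\tilde f_1\,\chi^2g=0,\qquad\int(f_1^2-\tilde f_1^2)\,\chi^2g=0 .$$

Hence $f_1\tilde f_1=0$ and $f_1^2=\tilde f_1^2$, so $f_1=0$. The same argument applies to every coordinate. It follows that $z=0$, a contradiction. ∎

### A.6 Proof of Proposition 2

We exclude both cases of Proposition 1.

*The four smooth families.* Put

$$H(v)=\partial_u^2C(0,v),\qquad R(\theta)=\frac{c_\theta(0,0)c_\theta(1,1)}{c_\theta(0,1)c_\theta(1,0)} .$$

Differentiating the definitions gives the following table, where $G=(1-e^{-\theta v})/(1-e^{-\theta})$ and $D=1+(\theta-1)v$.

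| Family | $H(v)$ | $m_1(0,v)$, up to an additive constant | $R(\theta)$ |
|---|---|---|---|
| FGM | $-2\theta v\bar v$ | $(1-2v)/\{1+\theta(1-2v)\}$ | $(1+\theta)^2/(1-\theta)^2$ |
| AMH | $-2\theta v\bar v/(1-\theta\bar v)^2$ | $2\bar v/(1-\theta\bar v)$ | $(1+\theta)/(1-\theta)^3$ |
| Frank | $-\theta G(1-G)$ | $-v$ | $e^{2\theta}$ |
| Plackett | $-2\theta(\theta-1)v\bar v/D^3$ | $-2v/D$ | $\theta^4$ |

Away from independence, $H$ has one strict sign on $(0,1)$ and vanishes at both ends. Also, $m_1(0,\cdot)$ is strictly decreasing. Therefore

$$E[m_1\ell_1\mid U_1=0]=\int_0^1m_1(0,v)H'(v)\,dv=-\int_0^1H(v)\,\partial_vm_1(0,v)\,dv\ne0 .$$

By continuity and (2), case (a) fails.

Every $m_2[f]$ vanishes at the four corners. In case (b), $m_1$ would therefore be additive on the corners, which means $(\log R)'(\theta)=0$. The last column shows that $(\log R)'>0$.

*The Clayton family.* Put $x=u^{-\theta}-\frac12$ and $y=v^{-\theta}-\frac12$. Then

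$$
\begin{aligned}
\ell_1&=\frac1u\Big\{(2\theta+1)\frac{u^{-\theta}}{x+y}-(1+\theta)\Big\},\\
m_1&=\frac1{1+\theta}-\log uv+\frac{\log(x+y)}{\theta^2}+\Big(2+\frac1\theta\Big)\frac{u^{-\theta}\log u+v^{-\theta}\log v}{x+y}.
\end{aligned}
$$

We have $|\ell_1|\le(1+\theta)/u$, and symmetrically for $\ell_2$. So $B$ is bounded by Hardy's inequality, and (1) extends from compactly supported $f$ by continuity. Also, $m_1=O(1+|\log uv|)$ and $m_1\in\mathcal S$. Hence A.1 applies.

At $u=1$,

$$c=(1+\theta)v^\theta,\qquad m_1=\frac1{1+\theta}+\log v,\qquad\ell_1=(2\theta+1)v^\theta-(1+\theta).$$

The last two functions are centered under the first and are strictly increasing. Thus $E[m_1\ell_1\mid U_1=1]>0$. The density is bounded for $u\ge1/2$, so dominated convergence gives positivity near $u=1$. This excludes (a).

In case (b), the formulas for $\ell_j$ and $m_1$ would give locally integrable functions $\alpha_j,\beta_j$ such that, almost everywhere,

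$$(x+y)\log(x+y)=\alpha_1(x)+\alpha_2(y)+(x+y)\{\beta_1(x)+\beta_2(y)\}.$$

Apply $\partial_x^2\partial_y^2$ in the sense of distributions. The right side gives zero, and the left side gives $2/(x+y)^3$. This excludes (b). ∎

### A.7 Proof of Proposition 3

Let $b(u)=\sqrt3(1-2u)$. In the $C^1$ norm, the four families satisfy

$$c=1+\tau\,b(u)b(v)+O(\tau^2),$$

with $\tau=\theta/3$, $\theta/3$, $\theta/6$ and $(\theta-1)/3$, respectively. Hence $\Gamma=I+O(\tau)$, and

$$m_2[f]=-2\sqrt3\,\tau\{f_1(u)b(v)+b(u)f_2(v)\}+O(\tau^2\|a\|).$$

By (11), $T(c)/(12\tau^2)$ converges in operator norm to the operator with quadratic form

$$\Big\|f_1-\int f_1\Big\|^2+\Big\|f_2-\int f_2\Big\|^2+2\langle f_1,b\rangle\langle f_2,b\rangle .$$

On the hyperplane $\langle f_1+f_2,b\rangle=0$, the last term is nonpositive. Since $f_j(0)=f_j(1)$, Wirtinger's inequality bounds the form there by $\|a\|^2/(4\pi^2)$.

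At $f_1=f_2=\sin2\pi u$, Wirtinger's inequality is an equality and the last term is positive. By the min–max principle, the largest eigenvalue of the limit strictly exceeds the second. This gap persists for small $\tau\neq0$, and Theorem 2 applies. ∎

## References

Albert, J. H. (1975) Genericity of simple eigenvalues for elliptic PDE's, *Proceedings of the American Mathematical Society*, **48**, 413–418.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993) *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press.

Chen, X., Fan, Y. and Tsyrennikov, V. (2006) Efficient estimation of semiparametric multivariate copula models, *Journal of the American Statistical Association*, **101**, 1228–1240.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995) A semiparametric estimation procedure of dependence parameters in multivariate families of distributions, *Biometrika*, **82**, 543–552.

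Genest, C. and Werker, B. J. M. (2002) Conditions for the asymptotic semiparametric efficiency of an omnibus estimator of dependence parameters in copula models, in *Distributions with Given Marginals and Statistical Modelling*, Kluwer, pp. 103–112.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014) Information bounds for Gaussian copulas, *Bernoulli*, **20**, 604–622.

Holland, P. W. and Wang, Y. J. (1987) Dependence function for continuous bivariate densities, *Communications in Statistics: Theory and Methods*, **16**, 863–876.

Imaizumi, M. (n.d.) Semiparametric efficient estimation by reproducing kernel Hilbert space, University of Tokyo.

Kato, T. (1976) *Perturbation Theory for Linear Operators*, 2nd ed., Springer.

Klaassen, C. A. J. and Wellner, J. A. (1997) Efficient estimation in the bivariate normal copula model: normal margins are least favourable, *Bernoulli*, **3**, 55–77.

Kruskal, W. (1968) When are Gauss–Markov and least squares estimators identical? A coordinate-free approach, *The Annals of Mathematical Statistics*, **39**, 70–75.

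Segers, J., van den Akker, R. and Werker, B. J. M. (2014) Semiparametric Gaussian copula models: geometry and efficient rank-based estimation, *The Annals of Statistics*, **42**, 1911–1940.

Tsukahara, H. (2005) Semiparametric estimation in copula models, *The Canadian Journal of Statistics*, **33**, 357–375.
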